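# Message size and rewinding in belief propagation with quantum messages

Claude

*Autonomous unpublished manuscript*

**Abstract.** Piveteau and Renes showed that belief propagation with quantum messages (BPQM) optimally decodes binary tree codes sent over a pure-state channel. For an $(n,k)$ code and accuracy $\epsilon$, their implementation attaches an angle register of $O(n+\log\frac1\epsilon)$ qubits to each message and rewinds the computation between successive decoded bits. Here we determine how far these two costs can be reduced. First, we decode the entire codeword to accuracy $\epsilon$ with one pass up the tree and one pass down, using messages of $O(\log\frac n\epsilon)$ qubits and $n\,\mathrm{polylog}\frac n\epsilon$ gates. We then prove two lower bounds. Both hold for every fixed channel with distinct, nonorthogonal pure outputs, and allow arbitrary node operations but no prior entanglement. Decoding a single bit in one pass, to within a small $\epsilon$ of optimal, requires $\Theta(\min\{n,\log\frac n\epsilon\})$ qubits per message in the worst case. With $o(\log n)$ qubits, a one-pass decoder can lose essentially the whole benefit of a code on which BPQM almost never fails. Finally, decoding the entire codeword in one pass requires $\Theta(k)$ qubits per message in the worst case, even with free classical communication.

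## 1 Introduction

Belief propagation is useful because everything a subtree knows can be summarized in a short message. Renes [1] found an analogous procedure, now called BPQM [2], for classical-quantum (CQ) channels with two pure output states. Piveteau and Renes [3] proved that on tree codes it is optimal for the complete codeword as well as for each bit. It has since been applied to trellis and turbo codes [4], to LDPC codes [5], and to quantum algorithms based on Regev's reduction [6].

A BPQM message is more than one qubit. To combine two qubits, a node needs the angle between the two possible states of each, and this angle depends on the whole preceding subtree. The solution in [3] is to send an angle register along with the qubit. There, $B=O(n+\log\frac1\epsilon)$ register qubits are shown to suffice, and whether $B$ can be sublinear in $n$ is left open. The codeword is obtained by running and reversing the algorithm for each of $k$ bits, in circuit depth $O(nkB^3)$.

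One may ask whether these costs belong to the algorithm or to the problem. A different decoder might encode the angle in a few nonorthogonal states. It might also measure as it goes and recover the codeword by a classical traceback, as the Viterbi algorithm does. We list our results and then sketch the idea behind each.

- Two passes with messages of $O(\log\frac n\epsilon)$ qubits decode the codeword with at least $1-\epsilon$ times the optimal success probability, for every tree and all pure-state channel parameters (Theorem 3.1).
- For one-pass decoding of a bit, this message size is optimal in the worst case, until it reaches the trivial value $n$ (Theorem 4.1 and Corollary 4.2).
- For one-pass decoding of the codeword, $\Omega(k)$ qubits per message can be necessary, whatever the amount of classical communication (Theorem 5.1).

The lower bounds use one fixed channel at every leaf and codes with tree Tanner graphs. They assume that the nodes share no entanglement in advance.

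### 1.1 Two-pass BPQM

After one run of BPQM, the ancilla qubits at the check nodes carry the remaining $k-1$ bits in their phases. They can be read as soon as the angle registers have been erased, and this takes one more pass. To control the discretization, we store log-likelihood ratios instead of cosines. Every rounding error then acts as a small external field in a classical model on the tree, so the errors add instead of compounding.

### 1.2 The angle register is necessary

We first construct a tree of size $O(\log D)$ on which every $D$-dimensional message loses an amount $D^{-O(1)}$ of information. We then amplify this loss with a larger tree. The difficulty is that the decoder knows the larger tree and may treat each copy of the small one differently. We therefore track a family of Fisher informations. One fixed sequence of nodes increases the relative loss in all of them geometrically, whatever the decoder does.

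### 1.3 Rewinding is necessary

A parity check can reduce the block error on a pure-state channel from order $\Gamma$ to order $\Gamma^2$, but the best measurement of the checked bits depends on their parity. We show that a node which must act before the parity is available has to forward a constant fraction of these bits as qubits, or else incur an error of order $\Gamma$.

### 1.4 Relation to earlier work

The closest works are [3] and its extension [4]. The latter also analyzes discretization, and uses order $nk$ operations on real-valued registers for a trellis of bounded width. For polar codes, successive cancellation BPQM takes $O(n\log n)$ node operations [7]. Our decoder starts from the known form of the optimal measurement [3, 8] and the duality between pure-state and classical channels [9]. Multiplicative bounds on classical message errors go back at least to [10].

We know of no earlier lower bound on the size of general quantum messages for tree codes on the pure-state channel. Jain, Koehler, Liu and Mossel [11] showed that classical messages of bounded size cannot attain the reconstruction threshold on a tree. For mixed outputs, certain local decoders are known to be suboptimal [12], and general quantum correlations admit no dimension-independent compression [13, 14]. The ensembles arising here do compress, and the question is by how much.

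Several tools below are borrowed. Comparing channels by $\chi^2$-type quantities follows [15, 16], and alternating two gates to amplify a gap is in the spirit of [17]. Appendix A uses Personick's quadratic bound [18] and the link between pure-state decompositions and Fisher information [19]. Lemma 5.2 concerns discrimination with post-measurement information, a setting introduced in [20].

## 2 Preliminaries

### 2.1 Channels and message-passing graphs

The channel $W[\theta]$, for $\theta\in(0,\pi)$, maps a bit $x$ to
$$|Q(x,\theta)\rangle=\cos\tfrac\theta2\,|0\rangle+(-1)^x\sin\tfrac\theta2\,|1\rangle .$$

A *message-passing graph* (MPG) is a full binary rooted tree with $n$ leaves and an outgoing edge at the root. Each edge carries a bit. At an *equality node* the three bits agree, and at a *check node* they sum to zero. The possible strings on the leaves form a linear code. Its dimension $k$ is one more than the number of check nodes. A tree Tanner graph yields an MPG for each choice of a codeword bit $X_r$ as the root bit, by splitting its nodes into nodes of degree three [3, Section 3.1].

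A uniformly random codeword $x$ is sent, and leaf $i$ receives $|Q(x_i,\theta_i)\rangle$. We write $|\Psi_x\rangle$ for the joint state and $P^*$ for the optimal probability of identifying $x$.

### 2.2 Overlaps

An *overlap* is a random variable $c$ with finitely many values in $[-1,1]$. It describes the CQ channel which draws $c$, reveals it, and outputs $|Q(y,\arccos c)\rangle$ on input $y$. Only the law of $|c|$ matters. The optimal probability of guessing a uniform input is
$$\tfrac12+\tfrac12\,\mathbb E\sqrt{1-c^2}.\tag{1}$$

We use the contraction identities of [1] and [3, Section 3.2]. If the two subtrees entering a node are described by independent overlaps $c_1,c_2$, then the combined channel is again described by an overlap, up to isometries and labels independent of the input. At an equality node this overlap is $c_1c_2$. At a check node it is
$$c_1\boxplus c_2=\frac{c_1+zc_2}{1+zc_1c_2}\quad\text{with probability}\quad\frac{1+zc_1c_2}{2},\qquad z=\pm1.\tag{2}$$
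By (2), $\mathbb E\sqrt{1-c^2}$ is multiplicative under $\boxplus$.

### 2.3 Message-passing decoders

In a *one-pass decoder*, each node applies an arbitrary quantum channel to what it receives and sends the result toward the root. The root measures and announces the estimate. A message of $q$ qubits is a system of dimension at most $2^q$. Classical information counts toward this dimension, except in Section 5. Node operations may depend on the whole code and on the channel. The nodes share no prior entanglement. Shared randomness does not help, since its best value can be fixed.

In a *two-pass decoder*, the nodes keep local registers, and a second round of messages travels from the root to the leaves. Each leaf then announces its own bit.

## 3 Two-pass BPQM

**Theorem 3.1.** *For every MPG with $n$ leaves, all $\theta_1,\dots,\theta_n\in(0,\pi)$ and every $\epsilon\in(0,\frac12]$, there is a two-pass decoder with the following properties.*

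1. *Its messages have $O(\log\frac n\epsilon)$ qubits, and it uses $n\,\mathrm{polylog}\frac n\epsilon$ one- and two-qubit gates. The constants do not depend on the $\theta_i$.*
2. *It finds the codeword with probability at least $(1-\epsilon)P^*$.*
3. *Its error probability for each codeword bit, and for the root bit, is within $\epsilon$ of optimal. The root bit is estimated at the end of the first pass.*

The multiplicative form of item 2 keeps it meaningful when $P^*$ is exponentially small.

### 3.1 The optimal measurement

Put $\ell_i=\ln\cot(\theta_i/2)$, and let $P(e)\propto\exp\sum_i(-1)^{e_i}\ell_i$ be a distribution on $\mathbb F_2^n$. Then $|\Psi_x\rangle=\sum_e(-1)^{x\cdot e}\sqrt{P(e)}|e\rangle$.

Given $e$, assign a bit $t_f$ to every edge $f$, starting with $e_i$ at leaf $i$. An equality node $v$ with inputs $t_1,t_2$ outputs $t_1\oplus t_2$ and retains $a_v=t_2$. A check node outputs $t_1$ and retains $s_v=t_1\oplus t_2$. Each of these maps is a CNOT. Let $u\in\mathbb F_2^k$ consist of the output at the root and all the $s_v$.

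Parametrize codewords by $d\in\mathbb F_2^k$, consisting of the root bit and the code bit on the second input of each check node. Then $x\cdot e=d\cdot u$. This follows by applying $yt_1+yt_2=y(t_1+t_2)$ at equality nodes and $y_1t_1+y_2t_2=(y_1+y_2)t_1+y_2(t_1+t_2)$ at check nodes. Hence
$$|\Psi_x\rangle=\sum_u(-1)^{d\cdot u}\sqrt{P(u)}\,|\phi_u\rangle,\qquad|\phi_u\rangle=\sum_e\sqrt{P(e|u)}\,|e\rangle .\tag{3}$$

The pretty-good measurement is optimal for these states [21; 3, Section 4]. By (3), its vectors are $2^{-k/2}\sum_u(-1)^{d\cdot u}|\phi_u\rangle$, and
$$\sqrt{P^*}=2^{-k/2}\sum_u\sqrt{P(u)}.\tag{4}$$
It is also optimal for every bit $d\cdot g$ with $g\ne0$. Indeed, the two conditional states differ by $2\sum_u\sqrt{P(u)P(u+g)}\,|\phi_u\rangle\langle\phi_{u+g}|$. The sign of this operator is the shift $u\mapsto u+g$, which has eigenvalue $(-1)^{d\cdot g}$ on the $d$th measurement vector.

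### 3.2 The algorithm

Assume for now that all $\theta_i$ lie in $[\tau,\pi-\tau]$, where $\tau=\epsilon2^{-n}/n$. Let $\eta=\epsilon/(5n)$. An upward message consists of a data qubit and a register holding a multiple $\tilde\ell$ of $\eta$. Rounding always means a fixed deterministic procedure with error at most $\eta$.

**Upward pass.** Leaf $i$ sends its qubit and the rounded value of $\ell_i$. Every other node first applies its CNOT from Section 3.1 to the two data qubits.

A check node then computes $\tilde\ell=\tilde\ell_1+(-1)^{s_v}\tilde\ell_2$ into a fresh register. An equality node computes the rounded value of
$$\tfrac12\ln\frac{\cosh(\tilde\ell_1+\tilde\ell_2)}{\cosh(\tilde\ell_1-\tilde\ell_2)}.\tag{5}$$
Controlled on its outgoing data qubit $t$ and the incoming registers, it also applies $e^{i\alpha\sigma_y}$ to the qubit $a_v$. Here $\alpha$ is $\arctan\exp(-(-1)^t\tilde\ell_1-\tilde\ell_2)$, rounded within $[0,\frac\pi2]$. All scratch space is uncomputed, and the incoming registers stay at the node.

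The root measures its data qubit in the $|\pm\rangle$ basis.

**Downward pass.** Each node gets back its outgoing register, together with the estimate $\hat y$ for its outgoing edge. It erases the register by reversing the arithmetic. A check node then measures $s_v$ in the $|\pm\rangle$ basis to obtain $\hat y_2$, and sets $\hat y_1=\hat y\oplus\hat y_2$. An equality node sets $\hat y_1=\hat y_2=\hat y$. The node returns the incoming registers to its predecessors along with these estimates.

### 3.3 Proof of Theorem 3.1

Every register satisfies $|\tilde\ell|\le n\ln(2/\tau)+2n\eta$, so $B=O(\log\frac n\epsilon)$ qubits suffice. Since $\ln(2\cosh z)=|z|+\ln(1+e^{-2|z|})$, the arithmetic takes $\mathrm{poly}(B)$ reversible gates per node. A rotation by an angle stored in binary takes $O(B)$ controlled rotations. This gives item 1.

The registers are functions of the $s_v$, which serve only as controls until they are measured. The erasure is therefore exact. Deferring the measurements, the decoder applies a real unitary $\tilde V$ to the $n$ received qubits and measures the $k$ qubits $u$ in the $|\pm\rangle$ basis. Define $|\tilde\phi_u\rangle=\tilde V^\dagger|u\rangle|0^{n-k}\rangle$. The rotations act only on the $a_v$, so this vector is supported on strings $e$ with the given value of $u$. We claim that
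$$\|\tilde\phi_u-\phi_u\|\le\epsilon\quad\text{for every }u.\tag{6}$$

Suppose first that the angles $\alpha$ are not rounded. Let $\delta_f$ be the error made in rounding the register on edge $f$, and define
$$\tilde P(e)\propto P(e)\exp\sum_f(-1)^{t_f}\delta_f .$$
Fix the $s_v$. For an edge $f$, multiply the factors of $\tilde P$ belonging to its subtree, including the one on $f$. Let $Z_f(t)$ be the sum of this product over the configurations of the subtree that agree with the $s_v$ and have $t_f=t$. At a check node $Z_f(t)=Z_1(t)Z_2(t\oplus s_v)$. At an equality node $Z_f(t)=e^{(-1)^t\delta_f}\sum_aZ_1(t\oplus a)Z_2(a)$. Induction and (5) give $Z_f(t)\propto\exp((-1)^t\tilde\ell_f)$.

Under $\tilde P(\cdot|u)$, the law of $a_v$ given all choices nearer the root is therefore proportional to $Z_1(t\oplus a)Z_2(a)$. This law is $(\cos^2\alpha,\sin^2\alpha)$. The circuit $\tilde V^\dagger$ makes exactly these choices coherently, from the root down, so it prepares $\sum_e\tilde P(e|u)^{1/2}|e\rangle$.

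Since $\sum_f|\delta_f|\le2n\eta$, the ratio $\tilde P(e|u)/P(e|u)$ lies between $e^{-4n\eta}$ and $e^{4n\eta}$. The distance in (6) is thus at most $e^{2n\eta}-1$. Rounding the angles adds at most $n\eta$. As $e^{2\epsilon/5}-1+\epsilon/5\le\epsilon$, this proves (6).

Different values of $u$ have disjoint supports. By (3) and (6), $\tilde V|\Psi_x\rangle$ is within distance $\epsilon$ of $\sum_u(-1)^{d\cdot u}\sqrt{P(u)}|u\rangle|0^{n-k}\rangle$. The output distribution is then within total variation distance $\epsilon$ of that of the optimal measurement, which gives item 3. The amplitude for obtaining the correct $d$ with all $a_v=0$ is
$$2^{-k/2}\sum_u\sqrt{P(u)}\,\langle\tilde\phi_u|\phi_u\rangle\ge(1-\epsilon^2/2)\sqrt{P^*},$$
which gives item 2.

For general $\theta_i$, use the decoder designed for the nearest angles in $[\tau,\pi-\tau]$. This change of angles moves each $|\Psi_x\rangle$, and hence every success probability, by at most $n\tau/2=\epsilon2^{-n-1}$. Since $P^*\ge2^{-n}$, items 2 and 3 hold with $2\epsilon$. Halving $\epsilon$ completes the proof. ∎

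## 4 Lower bound on the message size

From now on every leaf uses $W[\theta]$ for a fixed $\theta\in(0,\frac\pi2)$, and $b=\cos\theta$. Up to an isometry, this covers every pair of distinct, nonorthogonal pure outputs. Constants may depend on $\theta$.

**Theorem 4.1.** *There is a constant $K$ such that for every integer $q\ge1$, with $D=2^q$, there is a code of length at most $D^K$ with a tree Tanner graph and a bit $X_r$ for which the following hold.*

1. *BPQM decodes $X_r$ with error probability at most $2^{-D}$.*
2. *On any MPG for $X_r$ obtained from this Tanner graph, every one-pass decoder with $q$-qubit messages has error probability at least $\frac{1-\sin\theta}{2}-De^{-D/8}$.*

The value $\frac{1-\sin\theta}2$ is the error obtained by ignoring the code and measuring the $r$th output alone.

**Corollary 4.2.** *Let $q(n,\epsilon)$ be the least $q$ such that every MPG with at most $n$ leaves has a one-pass decoder with $q$-qubit messages whose error on the root bit is within $\epsilon$ of optimal. For large $n$, uniformly in $0<\epsilon\le\frac{1-\sin\theta}4$,*
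$$q(n,\epsilon)=\Theta\big(\min\{n,\log\tfrac n\epsilon\}\big).$$

### 4.1 A small loss

Let $A_0$ be the equality of two leaves. To form $A_{i+1}$, join a leaf and $A_i$ at a check node, and join the result and another leaf at an equality node. Put $A=A_j$, where $j$ is the least integer with $(\frac{1+b^2}2)^j\le\frac1{4D}$. Let $G$ be the check of a leaf and $A$, and let $c_G$ be its overlap. The tree $G$ has $O(\log D)$ leaves.

**Lemma 4.3.** *There is a number $\delta\in[D^{-O(1)},1]$ with the following property. Apply any quantum channel with $D$-dimensional output to the leaves of $A$. The resulting CQ channel of $G$ can be obtained by processing the output of a channel with overlap $c'_G$, where*
$$\mathbb E\,c_G'^{\,2}\ge\mathbb E\,c_G^2+\delta .$$

The proof is in Appendix A.

Consider a tree assembled from copies of $G$ and further leaves, with overlap $c$. A one-pass decoder applies a separate channel with $D$-dimensional output to each copy of $A$. Given the bits on their outgoing edges, the copies of $G$ are in a product state. We may thus replace each $c_G$ by the corresponding $c'_G$ and lift all other restrictions, which only helps the decoder.

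Let $c'$ be the overlap of the tree after this replacement. The decoder's success probability is at most (1) evaluated at $c'$. The replacements may differ from copy to copy.

### 4.2 Amplifying the loss

For overlaps with $|c|<1$, define
$$J_\mu(c)=\mathbb E\,\frac{c^2}{1-\mu^2c^2},\qquad\mu\in[-1,1].$$
Then $J_0\le J_\mu\le J_1$. We write $c'\succeq_\lambda c$ if $J_\mu(c')\ge\lambda J_\mu(c)$ for every $\mu$. A tree has *gap* $\lambda$ if $c'\succeq_\lambda c$ for every decoder.

**Lemma 4.4.** *The following hold for independent overlaps of modulus less than one.*

1. *If $c_i'\succeq_{\lambda_i}c_i$ for $i=1,2$, then $c_1'c_2'\succeq_{\lambda_1\lambda_2}c_1c_2$.*
2. *$J_0(c_1\boxplus c_2)\le J_0(c_1)+J_0(c_2)$.*
3. *Suppose $|c|\le\frac1{10}$ and $NJ_0(c)\le\frac1{100}$, and let $C$ be the check of $N$ copies of $c$. Then $J_0(C)\ge0.98\,NJ_0(c)$. If $0<\zeta\le1$ and $c'_i\succeq_{1+\zeta}c$ for all $i$, then $c_1'\boxplus\dots\boxplus c_N'\succeq_{1+3\zeta/4}C$.*

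The proof is in Appendix B. An equality node doubles the relative loss but shrinks the overlap. A check restores the size of the overlap while keeping most of the relative loss.

*Proof of Theorem 4.1.* Let $T_0$ be the equality of $G$ and $r_0$ leaves, where $r_0$ is the least integer such that $a_0=b^{r_0}$ satisfies $a_0^2\le\delta/100$. Then $a_0^2>b^2\delta/100$. Since $J_0(c_G)\le1$, Lemma 4.3 gives
$$J_\mu(a_0c_G')\ge(1+\delta)a_0^2J_0(c_G)\ge(1+\delta)(1-a_0^2)J_\mu(a_0c_G).$$
So $T_0$ has gap $1+\delta/2$, and its overlap has modulus at most $\frac1{10}$. By (2), $\mathbb E\,c_G=b$, and hence $J_0(a_0c_G)\ge a_0^2b^2\ge D^{-O(1)}$.

Fix a constant $r_1$ with $a_1=b^{r_1}\le\frac1{10}$. Given $T_i$ with overlap $c$, form the check of $N_i=\lfloor1/(100J_0(c))\rfloor\ge1$ copies of $T_i$. Let $T_{i+1}$ be the equality of two such checks and $r_1$ leaves. Its overlap again has modulus at most $\frac1{10}$. By Lemma 4.4, a gap $1+\zeta\le2$ for $T_i$ yields the gap
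$$(1+\tfrac34\zeta)^2\ge1+\tfrac32\zeta$$
for $T_{i+1}$.

Since $N_iJ_0(c)\ge\frac1{200}$, the overlap of $T_{i+1}$ has $J_0\ge a_1^2(0.98/200)^2$, a constant. Thus $N_0=D^{O(1)}$ and all later $N_i$ are bounded. After $O(\log D)$ steps we reach a tree $T$ of size $D^{O(1)}$ with gap $2$. Its value $\nu$ of $J_0$ lies between a positive constant and $\frac1{100}$.

The equality of $q$ copies of $T$ has $J_0(c)=\nu^q$ and $J_0(c')\ge D\nu^q$. Let $U$ be the check of $\lfloor\nu^{-q}/2\rfloor\ge\nu^{-q}/4$ copies of this tree. Using Lemma 4.4(2), the multiplicativity noted after (2), and $\mathbb E\sqrt{1-c^2}\le e^{-J_0(c)/2}$, we find
$$\mathbb E\,c_U^2\le\tfrac12,\qquad\mathbb E\sqrt{1-c_U'^{\,2}}\le e^{-D/8}.$$

The final tree is the equality of one leaf $X_r$ and $D$ copies of $U$. It has $D^{O(1)}$ leaves. Its overlap satisfies $\mathbb E\,c^2\le2^{-D}$, so item 1 follows from (1) and the bit optimality of BPQM. The inequality $\sqrt{1-\prod_ic_i^2}\le\sum_i\sqrt{1-c_i^2}$ gives $\mathbb E\sqrt{1-c'^2}\le\sin\theta+De^{-D/8}$, and item 2 follows from (1).

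It remains to exhibit the Tanner graph. Every maximal cluster of equality nodes has a leaf attached. Take one such leaf as the variable node of the cluster, and tie the others to it by checks of degree two. The result is a tree Tanner graph. We constrained only the edges leaving the copies of $A$. These are edges of the Tanner graph, so they occur in every MPG for $X_r$ obtained from it. ∎

*Proof of Corollary 4.2.* The upper bound follows from the first pass of Theorem 3.1, or from forwarding all $n$ qubits. Theorem 4.1 gives $q(n,\epsilon)=\Omega(\log n)$.

For the dependence on $\epsilon$, consider $T_0$, which has $O(q)$ leaves. Insert $1-\frac z2-\frac{z^2}2\le\sqrt{1-z}\le1-\frac z2$ into (1). By Lemma 4.3, every decoder with $q$-qubit messages falls short of the optimum on $T_0$ by at least
$$\tfrac14a_0^2(\delta-a_0^2)\ge b^2\delta^2/500\ge2^{-O(q)}.$$
Hence $q(n,\epsilon)=\Omega(\min\{n,\log\frac1\epsilon\})$ as well. The two bounds combine to give the claim. ∎

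## 5 Decoding the codeword without rewinding

We now allow a one-pass decoder to attach classical strings of any finite length to its messages, and ask the root for the entire codeword. This includes any classical traceback. For a single bit, one qubit per message suffices in this model [3, Section 5.1].

**Theorem 5.1.** *For every $\theta\in(0,\frac\pi2)$ and $\epsilon\in(0,\frac12)$ there is a constant $\beta>0$ and a family of codes with tree Tanner graphs, of unbounded dimension $k$ and length $O(k\log k)$, for which the following hold.*

1. *$P^*\ge1-\epsilon$.*
2. *On any MPG obtained from the Tanner graph, every one-pass decoder with at most $\beta k$ qubits per message and unlimited classical messages finds the codeword with probability at most $\epsilon$.*

The order $k$ is tight. The possible states of the leaves below any edge span at most $2^k$ dimensions, so each node can compress them without loss into $k$ qubits, as in [22]. By Theorem 3.1, a second pass reduces the message size for these codes to $O(\log k)$.

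The proof rests on a storage bound, which is established in Appendix C.

**Lemma 5.2.** *Let $x\in\mathbb F_2^m$ be uniform. Let $|\psi_x\rangle$ be unit vectors with $\langle\psi_x|\psi_{x'}\rangle=\gamma^{|x\oplus x'|}$, where $\gamma>0$ and $\Gamma=m\gamma^2\le1$. Suppose $|\psi_x\rangle$ is converted into $q$ qubits and a classical record, after which the parity of $x$ is revealed. If $q+2\le\Gamma m/8$, then every subsequent guess of $x$ is wrong with probability at least $\Gamma/64$.*

*Proof of Theorem 5.1.* Fix a small $\Gamma_0>0$ and put $N=1+\lceil\Gamma_0^{-3/2}\rceil$. The code has $N$ groups. Group $g$ consists of $m$ free bits and their parity $y_g$, each repeated $r$ times. One last codeword bit equals $y_1\oplus\dots\oplus y_N$. The Tanner graph is a tree, and $k=Nm$.

Let $\gamma=b^r$, where $r$ is the least integer with $\Gamma=m\gamma^2\le\Gamma_0$. Then $\Gamma>b^2\Gamma_0$, and the length is $O(k\log k)$.

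For item 1 we use the bound $1-P^*\le\sum_{x\ne0}|\langle\Psi_0|\Psi_x\rangle|^2$ [23]. It follows from (4) by averaging $\sqrt Z\ge(3Z-Z^2)/2$ over $Z=2^kP(u)$ and applying Parseval's identity. Summing over the even-weight words in each group gives
$$1-P^*\le\cosh\big((m+1)\gamma^2\big)^N-1\le e^{2N\Gamma_0^2}-1 .$$

For item 2, consider the edge between $y_g$ and the check of its group. Wherever the root is placed, there are $N-1$ groups in which the subtree below this edge contains exactly the copies of the $m$ free bits. Give the root the messages on these $N-1$ edges, all the $y_g$, and the bits of the remaining group. It can then prepare every other channel output and simulate the rest of the decoder.

The root now faces a product of $N-1$ ensembles of the kind in Lemma 5.2. The optimal guessing probability of an ensemble is $\min\{\operatorname{Tr}\sigma:\sigma\ge p_x\rho_x\ \forall x\}$, and tensor products of feasible $\sigma$ are feasible. With $\beta=b^2\Gamma_0/(16N)$ and $m$ large, the success probability is therefore at most
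$$(1-b^2\Gamma_0/64)^{N-1}.$$
Both displayed bounds tend to zero with $\Gamma_0$. ∎

## 6 Future directions

Theorem 4.1 concerns decoders that commit to a bit after one pass. It shows that the message size in Theorem 3.1 cannot be reduced below order $\min\{n,\log\frac n\epsilon\}$ while keeping item 3. It does not cover decoders that make many passes before deciding, or that aim only at item 2. Whether those can use $o(\log n)$ qubits per edge in total remains open, as does the effect of prior entanglement.

Our hard trees are designed for the purpose, and we have not optimized the constant $K$. For applications, it would be useful to know how quickly the threshold of a regular LDPC ensemble approaches the BPQM threshold as the message dimension grows.

## Appendix A: Proof of Lemma 4.3

**The overlaps of $A$ are separated.** Put
$$f_l(c)=\frac{b+(-1)^lc}{1+(-1)^lbc},\qquad\kappa=\frac{b(1-b^2)}4,\qquad\bar b=\frac{2b}{1+b^2},\qquad c_-=b^2(1-\bar b).$$
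Passing from $A_i$ to $A_{i+1}$ maps $c$ to $bf_l(c)$ with probability $(1+(-1)^lbc)/2$. The interval $[c_-,b\bar b]$ contains the initial value $b^2$. It is preserved by both maps, because on it $b(1-\bar b)\le b-c\le f_1(c)\le f_0(c)\le\bar b$.

On $[0,b]$, one map increases and the other decreases, each with slope of modulus at least $\kappa$, and they agree at $c=0$. Points sent through the same map therefore keep at least a fraction $\kappa$ of their distance. Points sent through different maps end at least $2\kappa c_-$ apart.

By induction, the overlaps $c_s$ of $A$, indexed by $s\in\{0,1\}^j$, are pairwise at least $w=c_-\kappa^j\ge D^{-O(1)}$ apart. Their probabilities satisfy $p_s\le(\frac{1+b^2}2)^j\le\frac1{4D}$.

**Purification.** By Section 2.2, we may regard the compressing channel as acting on the label $s$ and one qubit. Write its Stinespring isometry as $|s\rangle|t\rangle\mapsto|v_{s,t}\rangle_{\mathsf{ME}}$, where the message $\mathsf M$ has dimension $D$. Let $\mathsf Y$ be the qubit at the additional leaf of $G$.

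On input $y$, the state of $\mathsf{MY}$ is $Z_{\mathsf Y}^y\,\omega\,Z_{\mathsf Y}^y$, where $\omega$ is the state on input $0$. Put $p(s,t)=p_s(1+(-1)^tc_s)/2$ and $\pi_e=(1+(-1)^eb)/2$. Averaging over the common input of $A$ and the leaf dephases $t\oplus e$, so $\omega$ has the purification
$$\sum_{s,t,e}\sqrt{p(s,t)\pi_e}\;|v_{s,t}\rangle_{\mathsf{ME}}|e\rangle_{\mathsf Y}|s\rangle_{\mathsf S}|t\oplus e\rangle_{\mathsf L}.$$

A rank-one measurement of $\mathsf{ESL}$ decomposes $\omega$ into pure states $|\chi\rangle$. Revealing the outcome gives a channel with overlap $c'_G=\langle\chi|Z_{\mathsf Y}|\chi\rangle$, from which the actual channel is recovered by forgetting the outcome. It remains to choose the measurement.

Let $\sigma_t$ be the marginal on $\mathsf{ES}$ of the unnormalized vector $\sum_s\sqrt{p(s,t)}|v_{s,t}\rangle|s\rangle$. It has rank at most $D$. The state $\sigma=\sigma_0+\sigma_1$ therefore satisfies $\operatorname{Tr}\sigma^2\ge\frac1{2D}$. Write $\sigma^{ss'}=\langle s|\sigma|s'\rangle$ for its blocks, which are operators on $\mathsf E$. Since $\|\sigma^{ss}\|_2\le p_s$,
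$$\sum_{s\ne s'}\|\sigma^{ss'}\|_2^2\ge\frac1{2D}-\sum_sp_s^2\ge\frac1{4D}.\tag{7}$$

**Choice of measurement.** Define
$$\rho_l=\pi_0\sigma_l+\pi_1\sigma_{l\oplus1},\qquad\Delta_l=\pi_0\sigma_l-\pi_1\sigma_{l\oplus1}.$$
Measure $\mathsf L$, and on outcome $l$ measure $\mathsf{ES}$ in an eigenbasis of a Hermitian operator $H_l$. Using $c'^2\ge2hc'-h^2$, with $h$ the observed eigenvalue, gives
$$\mathbb E\,c_G'^{\,2}\ge\sum_l\big(2\operatorname{Tr}H_l\Delta_l-\operatorname{Tr}H_l^2\rho_l\big).\tag{8}$$

Let $F_l=\sum_sf_l(c_s)|s\rangle\langle s|$. We have $\operatorname{Tr}\rho_l^{ss}=p_s(1+(-1)^lbc_s)/2$ and $\operatorname{Tr}\Delta_l^{ss}=f_l(c_s)\operatorname{Tr}\rho_l^{ss}$. So for $H_l=F_l$, the right side of (8) equals $\mathbb E\,c_G^2$.

Take instead $H_l=F_l+R_l$, where $R_l=\Delta_l-\frac12(F_l\rho_l+\rho_lF_l)$. This increases the $l$th term by $2\operatorname{Tr}R_l^2-\operatorname{Tr}R_l^2\rho_l$. As $\rho_l\le\mathbb 1$,
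$$\mathbb E\,c_G'^{\,2}\ge\mathbb E\,c_G^2+\|R_0\|_2^2+\|R_1\|_2^2.\tag{9}$$

**The two residuals cannot both be small.** Fix $s\ne s'$. Let $g_l$ and $h_l$ be the averages of $1/(1+(-1)^lbc)$ and $c/(1+(-1)^lbc)$ over $c\in\{c_s,c_{s'}\}$. Substituting the definitions gives
$$R_l^{ss'}=(-1)^l\,\frac{1-b^2}2\Big(g_l(\sigma_0-\sigma_1)^{ss'}-h_l\,\sigma^{ss'}\Big).$$
Moreover,
$$\frac{h_l}{g_l}=\frac{c_s+c_{s'}+2(-1)^lbc_sc_{s'}}{2+(-1)^lb(c_s+c_{s'})}.$$
Eliminating $\sigma_0-\sigma_1$, we obtain
$$\frac{R_0^{ss'}}{g_0}+\frac{R_1^{ss'}}{g_1}=\frac{b(1-b^2)(c_s-c_{s'})^2}{4-b^2(c_s+c_{s'})^2}\,\sigma^{ss'}.$$
The coefficient on the right is at least $\kappa w^2$, and $g_l\ge\frac12$. Hence
$$\|R_0^{ss'}\|_2^2+\|R_1^{ss'}\|_2^2\ge\tfrac18\kappa^2w^4\,\|\sigma^{ss'}\|_2^2 .$$
Summing over $s\ne s'$ and using (7) and (9) proves the lemma with $\delta=\kappa^2w^4/(32D)$. ∎

## Appendix B: Proof of Lemma 4.4

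Item 1 follows by applying the identity $J_\mu(c_1c_2)=\mathbb E_{c_2}\big[c_2^2J_{\mu c_2}(c_1)\big]$ to each factor in turn.

For check nodes we use a classical interpretation. Let $\xi=\pm1$ have mean $\mu$. An observer sees $c$ and a sign $z$ drawn with probability $(1+zc\xi)/2$. The Fisher information of this observation about $\mu$ is $J_\mu(c)$.

For two conditionally independent observations, the product $z=z_1z_2$ is independent of $\xi$ and has the law in (2). Given $z$, the sign $z_1$ is a single observation with parameter $c_1\boxplus c_2$. In particular, $\boxplus$ is commutative and associative on the laws of $|c|$.

After seeing the sign $z$ in the second observation, the posterior mean of $\xi$ is $\mu_z=(\mu+zc_2)/(1+z\mu c_2)$. Its derivative in $\mu$ is $(1-c_2^2)/(1+z\mu c_2)^2$. The chain rule for Fisher information gives
$$J_\mu(c_1\boxplus c_2)=J_\mu(c_2)+\mathbb E_{c_2}\sum_{z=\pm1}\frac{(1-c_2^2)^2}{2(1+z\mu c_2)^3}\,J_{\mu_z}(c_1),\tag{10}$$
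which extends to $|\mu|=1$ by continuity.

At $\mu=0$ the last term is $\mathbb E\big[c_1^2(1-c_2^2)^2/(1-c_1^2c_2^2)\big]$. It lies between $(1-2J_0(c_2))J_0(c_1)$ and $J_0(c_1)$. The upper bound is item 2. Adding one copy of $c$ at a time, the two bounds give the first claim of item 3.

At $\mu=1$, equation (10) says that $1+4J_1$ is multiplicative under $\boxplus$. Since $J_1(c)\le J_0(c)/0.99$,
$$J_\mu(C)\le J_1(C)\le NJ_1(c)\,e^{4NJ_1(c)}\le1.1\,NJ_0(c)\le0.011.\tag{11}$$

Write $C'=c_1'\boxplus\dots\boxplus c_N'$. If $J_0(C')\ge0.03$, then (11) gives $C'\succeq_2C$ and we are done.

Otherwise, replace the copies of $c$ by the $c_i'$ one at a time. By (10), neither such a replacement nor the addition of an input can decrease any $J_\mu$. So at every step, the check $c_2$ of the other $N-1$ inputs satisfies $J_0(c_2)\le J_0(C')<0.03$. (For $N=1$, take $c_2=0$.)

Now $J_{\mu_z}(c_i')-J_{\mu_z}(c)\ge\zeta J_0(c)$, and $\frac12\sum_z(1+z\mu c_2)^{-3}\ge1$ by convexity. By (10), each replacement raises $J_\mu$ by at least $\zeta J_0(c)\,\mathbb E(1-c_2^2)^2\ge0.94\,\zeta J_0(c)$. Together with (11), this yields
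$$J_\mu(C')-J_\mu(C)\ge0.94\,\zeta NJ_0(c)\ge\tfrac34\zeta J_\mu(C).\qquad∎$$

## Appendix C: Proof of Lemma 5.2

Refining the classical record only helps, so we may assume that each of its values $j$ corresponds to a single Kraus operator $K_j$. For each $j$ there are two final measurements, one per parity. After appending a fixed ancilla, both may be taken to be projective. Denote their projectors by $\Pi_{j,x}$. For fixed $j$, those belonging to distinct strings of the same parity are orthogonal. Let $\varepsilon$ be the error probability.

Define
$$v_x=\bigoplus_jK_j\psi_x,\qquad w_x=\bigoplus_jw_{j,x},\qquad w_{j,x}=\Pi_{j,x}K_j\psi_x .$$
For such families, use the inner product $\langle v,w\rangle=2^{-m}\sum_x\langle v_x|w_x\rangle$. Then $\langle v_x|v_{x'}\rangle=\gamma^{|x\oplus x'|}$ and $\|v-w\|^2=\varepsilon$.

Write $x\sim x'$ if the strings differ in one position, and let $(\mathcal Av)_x=\sum_{x'\sim x}v_{x'}$. We have
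$$\langle v,\mathcal Av\rangle=m\gamma,\qquad\|\mathcal Av\|^2=m+m(m-1)\gamma^2\le2m .$$
All neighbors of a string have the same parity, so $\|\mathcal Aw\|^2=m\|w\|^2\le m$. The identity $\langle v,\mathcal Av\rangle=\langle w,\mathcal Aw\rangle+\langle v-w,\mathcal Av\rangle+\langle\mathcal Aw,v-w\rangle$ then gives
$$m\gamma\le\langle w,\mathcal Aw\rangle+(1+\sqrt2)\sqrt{\varepsilon m}.\tag{12}$$

We bound the first term by an entropy. Let $p_{j,x}=2^{-m}\|K_j\psi_x\|^2$ be the joint law of the record $\mathsf J$ and the string $X$. Let $o_{j,x,x'}$ be the modulus of the inner product of the normalized vectors $w_{j,x}$ and $w_{j,x'}$, or zero if either vanishes. Bessel's inequality gives $\sum_{x'\sim x}o_{j,x,x'}^2\le1$.

In the next display, sums run over $j$ and ordered pairs $x\sim x'$. Using $pp'\le(p+p')\min\{p,p'\}$ and the Cauchy–Schwarz inequality,
$$\langle w,\mathcal Aw\rangle\le\sum\sqrt{p_{j,x}p_{j,x'}}\;o_{j,x,x'}\le\Big(2\sum\min\{p_{j,x},p_{j,x'}\}\Big)^{1/2}.$$
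The binary entropy satisfies $h_2(a)\ge2\min\{a,1-a\}$. The last sum is therefore at most $\sum_iH(X_i|X_{\ne i},\mathsf J)$, which by the chain rule is at most $H(X|\mathsf J)$.

Let $\mathsf M$ denote the $q$ stored qubits. They carry at most $q$ bits of information about $X$ given $\mathsf J$, and the parity carries at most one more. Fano's inequality gives
$$H(X|\mathsf J)=I(X;\mathsf M|\mathsf J)+H(X|\mathsf{JM})\le q+1+(1+\varepsilon m).$$
Substituting into (12) and dividing by $\sqrt m$, we obtain
$$\sqrt\Gamma\le\sqrt{2(q+2)/m}+(1+2\sqrt2)\sqrt\varepsilon .$$
The first term on the right is at most $\frac12\sqrt\Gamma$, and $1+2\sqrt2<4$. Hence $\varepsilon\ge\Gamma/64$. ∎
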